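# The Price of Non-Convex Terms in Low-Dimensional Splits of Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction methods for convex-concave problems accept any split of the objective into smooth terms, convex-concave or not. We ask whether this freedom has a cost when each term depends on only $r$ known linear forms. For sums of convex terms, a number of passes linear in $r$ and logarithmic in all other parameters is known to suffice. We show that (a) if only the sum is convex, every randomized algorithm may need $\Omega(4^r/r^{3/2})$ passes, for parameters where convex terms need $O(r^4)$, (b) the two cases are already separated for $r=4$, (c) for homogeneous polynomial terms and fixed $r$, interpolating every term completely is optimal up to a constant factor, and (d) if each term couples one primal and one dual coordinate, polylogarithmically many passes suffice for any split.

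## 1 Introduction

Incremental methods access an objective through a split into simple terms. Balamurugan and Bach [1] extended SVRG and SAGA to the saddle-point problem

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ K(x,y)+M(x,y),\tag{1}$$

where $K$ is split into $N$ terms and $M$ is simple. Their set-up has two notable features.

First, only the sum $K$ has to be convex-concave. Their assumptions and proofs ask nothing of the terms beyond smoothness. (Item (c) of their abstract says the opposite, apparently through a missing "not".) Second, their main splits have terms of very low dimension. For instance, the "individual split" of a bilinear function has the terms $K_{jk}x_ky_j$.

In [1], low dimension makes each evaluation cheap. It can also make evaluations few: a sum of *convex* terms of dimension $r$ can be minimized in $O(r)$ passes, up to a logarithm of the size, the conditioning and the accuracy [2, 3]. We ask whether one can have both advantages. If the terms have low dimension, does it matter that they are not convex-concave when their sum is?

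Our results are as follows.

- We show in Section 3 that it matters, by a factor exponential in $r$. The lower bound holds already for convex minimization, for all randomized algorithms, with exact answers and unlimited computation. To our knowledge, the best previous lower bound for terms with known supports was $\Omega(r\log(1/\varepsilon))$ passes [2].
- For homogeneous polynomial terms of degree $m=4q$ and fixed $r$, we determine the complexity up to a constant factor. It is $\Theta(m^{r-1})$ passes, the cost of learning every term.
- We show in Section 4 that the individual splits of [1] escape this lower bound, even with arbitrary nonlinear terms. For these, $O(\log^3(1/\varepsilon))$ passes suffice, with only logarithmic dependence on the other parameters.

## 2 Low-Dimensional Splits

We write $z=(x,y)\in\mathbb R^{d+n}$ and make three assumptions.

**(A)** $\mathcal X$ and $\mathcal Y$ are known compact convex sets, and $\mathcal X\times\mathcal Y$ lies in the unit ball. The function $M$ is known and continuous, and $M-\frac12\|x\|^2+\frac12\|y\|^2$ is convex-concave.

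**(B)** $K$ is convex-concave.

**(C)** $K(z)=\sum_{i=1}^N\varphi_i(P_iz)$, with known matrices $P_i\in\mathbb R^{r\times(d+n)}$ and unknown functions $\varphi_i$. On the unit ball, the gradient of $\varphi_i\circ P_i$ is $L_i$-Lipschitz-continuous and bounded by $L_i$, for a known $L_i$. We set $L=\sum_iL_i$ and assume $L\geqslant1$.

An *oracle call* returns $\varphi_i(u)$ and $\nabla\varphi_i(u)$ for any chosen $i$ and $u\in\mathbb R^r$. A *pass* means $N$ calls, which may be adaptive and distributed arbitrarily among the terms. We count only oracle calls. The goal is a point $z$ with $\|z-z_*\|^2\leqslant\varepsilon$, where $z_*$ is the saddle-point, and we write

$$\Lambda=\log(NrL/\varepsilon).$$

### 2.1 Existing algorithms for arbitrary terms

Accelerated SVRG [1] needs $O(1+L/\sqrt N)$ passes, up to logarithms. Later methods [4, 5] also accept arbitrary terms, and also depend polynomially on $L$. Cutting-plane methods [6] ignore the split and need about $(d+n)\Lambda$ passes.

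### 2.2 Existing algorithms for convex terms

Dong, Jiang, Lee, Padmanabhan and Ye [2, Theorem 1.2] consider convex Lipschitz-continuous terms depending on $d_i$ coordinates each. With $D=\sum_id_i$, they minimize the sum to normalized accuracy $\varepsilon$ in $O(D\log(D/\varepsilon))$ subgradient calls. A weighted version is given in [3, Theorem 1.14].

This covers our set-up when the $\varphi_i$ are convex, there is no variable $y$, $M=\frac12\|x\|^2$ and $d\leqslant Nr$. Indeed, we may assume that $P_i$ has orthonormal rows and that $\varphi_i(0)=0$. For $\rho=\|u\|>1$, replace $\varphi_i(u)$ by $\rho\varphi_i(u/\rho)+2L_i(\rho-1)$, which makes it Lipschitz-continuous and keeps it convex. Then introduce the variables $u_i=P_ix$, and put $M$ and an exact penalty for all constraints in one known term. This gives $D=O(Nr)$, so that

$$\text{with convex terms, }O(r\Lambda)\text{ passes suffice.}\tag{2}$$

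### 2.3 Existing lower bounds

Convex sums of non-convex terms have been studied without any bound on their dimension [7]. In that setting, dropping the convexity of the terms changes the power of $N$ in the complexity, but not the power of the condition number [8, 9]. See [10] for saddle-point problems.

The hard instances in these works do not answer our question. They either hide the subspace on which each term depends, or use quadratic terms and restrict the algorithm. In our model, quadratic terms are learned exactly in $r+1$ passes.

## 3 Lower Bound for Arbitrary Splits

Our hard terms are homogeneous polynomials. For these we allow a stronger oracle: a *measurement* returns any chosen linear function of the coefficients of one term. An oracle call amounts to $r$ measurements, since the gradient determines the value by Euler's identity. The following theorem is proved in Appendices A and B.

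**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $r\geqslant2$, $q\geqslant1$ and $s=\binom{r+q-1}{q}$. There exist*

$$d\leqslant N\leqslant L\leqslant\exp(Cq^2\log s),$$

*matrices $P_1,\dots,P_N$, a set $\mathcal X$, and a distribution over homogeneous polynomials $\varphi_1,\dots,\varphi_N$ of degree $4q$, such that:*

1. *Assumptions (A)-(B)-(C) always hold, with no variable $y$, with $M=\frac12\|x\|^2$ and with $L_i=L/N$.*
2. *If a randomized algorithm makes at most $Ns/20$ measurements, and in particular if it makes at most $s/(20r)$ passes, then its output $\hat x$ satisfies*
$$\mathbb P\Big(\|\hat x-x_*\|\leqslant\frac1{16s}\Big)\leqslant\frac1{10}.$$

For these parameters, $\Lambda=O(q^2\log s)$. Table 1 compares the theorem with Eq. (2).

| Regime | $\Lambda$ | Convex terms [2] | Arbitrary terms (Theorem 1) |
|---|---|---|---|
| $q=r$ | $O(r^3)$ | $O(r^4)$ | $\Omega(4^r/r^{3/2})$ |
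| $r$ fixed | $O(q^2\log q)$ | $O(q^2\log q)$ | $\Omega(q^{r-1})$ |
| $q$ fixed | $O(\log r)$ | $O(r\log r)$ | $\Omega(r^{q-1})$ |

*Table 1: Number of passes, for the same $P_i$, $\mathcal X$, $L$ and $\varepsilon$. The second row is a separation for every $r\geqslant4$, and the third for every $q\geqslant3$.*

**Optimality of interpolation.** A homogeneous polynomial of degree $4q$ on $\mathbb R^r$ is determined by

$$\binom{4q+r-1}{r-1}=\prod_{j=1}^{r-1}\Big(1+\frac{4q}j\Big)\leqslant\min\{4^{r-1}s,\ s^4\}$$

suitably chosen values. That many passes therefore solve the problem exactly. For this class of terms, the worst-case complexity is thus $2^{\Theta(r)}$ passes when $q=r$, and $\Theta(q^{r-1})$ passes when $r$ is fixed.

**Construction.** The sum is a chain in random directions $v_t$, masked by a small Gaussian polynomial $\zeta G$:

$$K(x)=a\sum_{t=1}^s\langle v_t-v_{t-1},x\rangle^{4q}+\|x\|^{4q}+\zeta G(x).$$

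We split it among the terms, and add to the terms large random polynomials whose sum is zero. Convex terms could not carry such noise, since the curvature of a convex term is bounded by that of the sum.

To learn about $K$, an algorithm must combine its measurements so that the noise nearly cancels. Hence almost all terms must be measured in a mutually consistent way. The difficulty is that old measurements can be reused: an algorithm might collect many in advance, and complete them with a few new ones at each step of the chain.

We show that, after at most $Ns/10$ measurements, all functionals of $K$ that can be completed by touching *any* tenth of the terms lie close to a single subspace of small relative dimension (Proposition 1). This subspace is fixed before the next direction of the chain is discovered. Each direction then costs $\Omega(N)$ new measurements.

**Related techniques.** Chains of powers are standard in lower bounds for high-order methods [12], and Gaussian masking of adaptive linear queries is used in [13]. Peng, Tang and Jia [11] also spread each link of a chain over all terms, for non-convex objectives with high-dimensional terms. Proposition 1 is an approximate real analogue of linear-algebraic list recovery of codes [14]. The partial-trace computation in Lemma 1 is modeled on decoupling arguments in quantum information [15].

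## 4 Individual Splits

We now replace the terms $K_{jk}x_ky_j$ of [1] by arbitrary functions:

$$K(x,y)=\sum_{(j,k)\in\mathcal I}\varphi_{jk}(x_k,y_j),\qquad N=|\mathcal I|.\tag{3}$$

Fix $h\in(0,1)$. The *grid centered at* $c\in[-1,1]$ consists of $-1$, $c$, $1$, and those points $c\pm h(3/2)^l$, $l\geqslant0$, that lie in $[-1,1]$. It has $O(\log(2/h))$ points.

> **Algorithm 1: Interpolation on geometric grids**
>
> **Input:** a point $z^0\in\mathcal X\times\mathcal Y$, a spacing $h$, a number of epochs $T$.
>
> **For** $t=1,\dots,T$:
> 1. For each coordinate, form the grid centered at its value in $z^{t-1}$.
> 2. Evaluate each $\varphi_{jk}$ on the product of its two grids. Let $\hat K$ be the sum of the piecewise bilinear interpolants.
> 3. Let $z^t$ be a saddle-point of $\hat K+M$ on $\mathcal X\times\mathcal Y$.
>
> **Output:** $z^T$.

With $J=K+M$, let $\operatorname{gap}(x,y)=\max_{y'\in\mathcal Y}J(x,y')-\min_{x'\in\mathcal X}J(x',y)$. The following theorem is proved in Appendix C.

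**Theorem 2.** *Assume (A). Let $K$ in Eq. (3) be convex-concave on $[-1,1]^{d+n}$, and $\ell$-Lipschitz-continuous in each coordinate there. Then every $\hat K$ in Algorithm 1 is convex-concave, and*

$$\operatorname{gap}(z^T)\leqslant2^{-T}\operatorname{gap}(z^0)+3(n+d)\ell h.$$

A gap of $\varepsilon$ is thus reached after

$$O\Big(\log\frac{\operatorname{gap}(z^0)}\varepsilon\ \log^2\frac{(n+d)\ell}\varepsilon\Big)$$

passes, using function values only. Under (A), the gap is at least $\frac12\|z-z_*\|^2$, so the distance to the optimum is controlled as well.

For separable convex minimization, refining piecewise linear models is classical [16], and the contraction argument resembles iterative refinement [17]. What matters here is that all terms containing a coordinate share the same grid. Cancellations between terms then survive interpolation, so $\hat K$ does not depend on the split.

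## 5 Extensions

Theorem 1 carries over to several other settings.

- **Monotone operators.** The gradient of $K$ is monotone. The bound therefore holds for monotone inclusions and variational inequalities whose operator is split into non-monotone parts of dimension $r$.
- **High-order oracles.** All derivatives of order at most $p$ at one point amount to at most $\binom{r+p}{p}$ measurements. For fixed $p$ and $q=r$, the number of passes remains exponential in $r$.
- **Disjoint blocks of coordinates.** The bound also holds for convex objectives of the form $\varphi_0(x,u)+\sum_i\varphi_i(u_i)$, where $\varphi_0$ is known and convex, and the $u_i$ are disjoint blocks of $r$ coordinates (Appendix B.4). The separation from [2] is thus not caused by our use of general linear forms.

## 6 Conclusion

The rates of [1] are insensitive to the convexity of the terms, but the optimal number of passes for low-dimensional terms is not. It grows from linear to exponential in their dimension when only the sum is convex.

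Our instances are very large and ill-conditioned, and both theorems concern oracle calls rather than running time. We do not know whether a separation exists for $r\leqslant3$ with general linear forms. Nor do we know whether $\Lambda^{O(r)}$ passes suffice for all smooth terms; Theorem 1 shows that the exponent would have to be at least $(r-1)/2$.

## A Formalization through Symmetric Tensors

**Parameters.** Throughout Appendices A and B,

$$m=4q,\qquad d=(ms)^{C_0m},\qquad N=10\,d^{m+1},\qquad\eta=d^{-3m},$$

where $C_0$ is a sufficiently large absolute integer. The phrase "since $d$ is large" means that $d$ exceeds some absolute power of $(ms)^m$. Such powers absorb absolute constants and factors like $(2m)!$. Since $s\geqslant\max\{r,q+1\}$, we have $m\log d=O(q^2\log s)$.

**Tensors.** Let $\mathcal H_d\subset(\mathbb R^d)^{\otimes m}$ be the space of symmetric tensors, with the Frobenius norm. We identify $X\in\mathcal H_d$ with the polynomial $X(x)=\langle X,x^{\otimes m}\rangle$. Let $R_i=P_i^{\otimes m}:\mathcal H_d\to\mathcal H_r$. If the terms are given by $\Theta=(\Theta_1,\dots,\Theta_N)\in\mathcal H_r^N$, then their sum $K$ is the tensor

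$$S\Theta=\sum_iR_i^\top\Theta_i,\qquad\text{and}\qquad S^\top X=(R_1X,\dots,R_NX).$$

**Standard facts.** For a real polynomial $f$, let $\|f\|_2^2=\mathbb Ef(g)^2$, with $g$ a real standard Gaussian vector. Besides Wick's formula, we use the following.

- **(F1)** There is an absolute constant $C_1\geqslant1$ such that, for $f\neq0$ of degree at most $D$ and $\delta>0$, we have $\mathbb P\big(|f(g)|\leqslant(\delta/(C_1D))^D\|f\|_2\big)\leqslant\delta$ [18].
- **(F2)** If $f=\sum_\mu c_\mu g^\mu$ is homogeneous, then $\|f\|_2^2\geqslant\sum_\mu c_\mu^2\,\mu!=\mathbb E|f(g_{\mathbb C})|^2$, where $g_{\mathbb C}$ is complex standard Gaussian. Indeed, the middle expression is the squared norm of the top-degree Hermite component of $f$.
- **(F3)** A class of sets defined by one inequality, polynomial of degree at most $D$ in $w$ real parameters, has VC dimension $V=O(w\log(2D))$ [19]. For $N$ independent samples, the expected uniform deviation between frequencies and probabilities on this class is $O(\sqrt{V/N})$ [20, Theorem 8.3.23].

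### A.1 A random restriction sees many dimensions

Let $\mathcal A$ be the set of multi-indices $\alpha\in\{0,4,8,\dots\}^r$ with $\sum_l\alpha_l=m$, so that $|\mathcal A|=s$. For an $r\times d$ matrix $P$ with rows $p_1,\dots,p_r$, define

$$t_\alpha(P)=p_1^{\otimes\alpha_1}\otimes\dots\otimes p_r^{\otimes\alpha_r}.$$

For $X\in\mathcal H_d$, the numbers $X^\top t_\alpha(P)$, $\alpha\in\mathcal A$, are $s$ distinct entries of the tensor $P^{\otimes m}X$.

**Lemma 1.** *Let $\Pi$ be the orthogonal projector onto a subspace of $\mathcal H_d$ of dimension $\nu\geqslant d^{m-3}$. Let $P$ be complex standard Gaussian, and let $\Gamma_{\alpha\beta}=t_\alpha(P)^*\,\Pi\,t_\beta(P)$ for $\alpha,\beta\in\mathcal A$. Then $\mathbb E\det\Gamma\geqslant1/2$.*

*Proof.* View $\Pi$ as an operator on $(\mathbb C^d)^{\otimes m}$. It is unchanged when multiplied on either side by a permutation of the factors.

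*Diagonal entries.* Wick's formula gives $\mathbb E\Gamma_{\alpha\alpha}=\alpha!\,\nu\geqslant\nu$. Apply (F1) with $D=2m$ and $\delta=1/(4s)$. With probability at least $3/4$, all diagonal entries are at least $(8C_1ms)^{-2m}\nu$.

*Off-diagonal entries.* For $\alpha\neq\beta$, write $|\Gamma_{\alpha\beta}|^2=(t_\alpha^*\Pi t_\beta)(t_\beta^*\Pi t_\alpha)$. By Wick's formula, its expectation is a sum over at most $(2m)!$ matchings. Each matches every conjugated factor $\bar p_l$ to a factor $p_l$ with the same label $l$.

Suppose that a matching has $j$ pairs inside the first bracket. It then also has $j$ pairs inside the second. By permutation invariance, it contributes $\operatorname{tr}(\Pi_j^2)$, where $\Pi_j$ is the partial trace of $\Pi$ over $j$ factors. We have $0\preccurlyeq\Pi_j\preccurlyeq d^jI$ and $\operatorname{tr}\Pi_j=\nu$. Moreover, $j\leqslant\sum_l\min\{\alpha_l,\beta_l\}\leqslant m-4$. Hence

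$$\mathbb E|\Gamma_{\alpha\beta}|^2\leqslant(2m)!\,d^{m-4}\nu\leqslant(2m)!\,\nu^2/d.$$

By Markov's inequality, with probability at least $3/4$, the off-diagonal part of $\Gamma$ has Frobenius norm at most $2s\nu\sqrt{(2m)!/d}$.

*Conclusion.* With probability at least $1/2$,

$$\lambda_{\min}(\Gamma)\geqslant\nu\Big[(8C_1ms)^{-2m}-2s\sqrt{(2m)!/d}\Big]\geqslant1,$$

since $\nu\geqslant d$ and $d$ is large. As $\Gamma$ is always positive semidefinite, the lemma follows. ∎

### A.2 Choice of the matrices

For $\mathbf X=(X_1,\dots,X_s)\in\mathcal H_d^s$, let

$$\Delta_{\mathbf X}(P)=\det\big[X_b^\top t_\alpha(P)\big]_{\alpha\in\mathcal A,\ 1\leqslant b\leqslant s}.$$

This is a homogeneous polynomial of degree $ms$ in $P$, with real coefficients.

**Lemma 2.** *There exist $P_1,\dots,P_N\in\mathbb R^{r\times d}$ with $\|P_i\|_F\leqslant d$ such that:*

1. *For every $\mathbf X$, we have $|\Delta_{\mathbf X}(P_i)|\geqslant(20C_1ms)^{-ms}\|\Delta_{\mathbf X}\|_2$ for at least $0.9N$ indices $i$.*
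2. *The map $S$ is onto, and its pseudo-inverse satisfies $\|S^\dagger\|_{\rm op}\leqslant d$.*

*Proof.* Draw the $P_i$ independently, with real standard Gaussian entries. Consider the two classes of sets

$$\{P:\Delta_{\mathbf X}(P)^2<\theta\}\qquad\text{and}\qquad\{P:X(p_1)^2<\theta\},$$

with parameters $(\mathbf X,\theta)$ and $(X,\theta)$. Each is defined by an inequality of degree at most $2s$ in at most $sd^m+1$ parameters. By (F3), the expected uniform deviation is $O(\sqrt{s\log(2s)/d})$. Since $d$ is large, the deviation is at most $1/20$ on both classes with probability at least $1/2$.

By Gaussian concentration, $\mathbb P(\max_i\|P_i\|_F>d)\leqslant Ne^{-d^2/8}<1/2$. We may therefore fix a realization with small deviation and with all $\|P_i\|_F\leqslant d$.

Fact (F1) with $\delta=1/20$ now gives the first claim. By (F2), the polynomial $P\mapsto X(p_1)$ has $\|\cdot\|_2$-norm at least $\sqrt{m!}\,\|X\|$. The same argument then shows that, for each $X$, some entry of some $R_iX$ has absolute value at least $(20C_1m)^{-m}\|X\|\geqslant\|X\|/d$. Thus $\|S^\top X\|\geqslant\|X\|/d$, which is the second claim. ∎

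We fix these matrices from now on.

### A.3 Functionals that agree with most stored measurements

Given subspaces $W_1,\dots,W_N\subset\mathcal H_r$, define

$$\mathcal Z(W)=\big\{X\in\mathcal H_d:\ \|X\|\leqslant1,\ \ \operatorname{dist}(R_iX,W_i)\leqslant\eta\text{ for at least }0.9N\text{ indices }i\big\}.$$

The exceptional indices may depend on $X$.

**Proposition 1.** *Suppose that $\sum_i\dim W_i\leqslant Ns/10$. Then there is an orthogonal projector $\Pi$ of rank at most $d^{m-3}$ such that $\|X-\Pi X\|\leqslant1/d$ for all $X\in\mathcal Z(W)$. Moreover, for $v\sim\mathcal N(0,I_d/d)$,*

$$\mathbb E\sup_{X\in\mathcal Z(W)}X(v)^2\leqslant4\,(2m)!/d^2.\tag{4}$$

*Proof.*

*Choice of $\Pi$.* The set $\mathcal Z=\mathcal Z(W)$ is compact and contains $0$. Let $\tau=d^{-m-2}/2$. As in optimal design [21], let $\Sigma$ maximize $\log\det(\tau I+\Sigma)$ over the convex hull of $\{XX^\top:X\in\mathcal Z\}$. The optimality condition gives, for all $X\in\mathcal Z$,

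$$X^\top(\tau I+\Sigma)^{-1}X\leqslant\operatorname{tr}\big[(\tau I+\Sigma)^{-1}\Sigma\big]\leqslant d^m.$$

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\tau$. Then $\|X-\Pi X\|^2\leqslant2\tau d^m=d^{-2}$ for all $X\in\mathcal Z$.

*A large rank gives a large determinant.* Suppose that $\operatorname{rank}\Pi>d^{m-3}$. Draw $X_1,\dots,X_s$ independently from a distribution on $\mathcal Z$ with second moment $\Sigma$. Since $\Sigma\succcurlyeq\tau\Pi$, the Cauchy–Binet formula gives, for every complex $P$,

$$\mathbb E_{\mathbf X}|\Delta_{\mathbf X}(P)|^2=s!\,\det\big[t_\alpha^*\Sigma\,t_\beta\big]\geqslant\tau^s\det\big[t_\alpha^*\Pi\,t_\beta\big].$$

Average over a complex Gaussian $P$, and use Lemma 1 and (F2). We obtain a tuple $\mathbf X\in\mathcal Z^s$ with $\|\Delta_{\mathbf X}\|_2^2\geqslant\tau^s/2$. By Lemma 2, at least $0.9N$ indices satisfy

$$|\Delta_{\mathbf X}(P_i)|\geqslant(20C_1ms)^{-ms}(\tau/2)^{s/2}.\tag{5}$$

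*Agreement with the $W_i$ gives a small determinant.* Let $k_i$ be the number of indices $b$ with $\operatorname{dist}(R_iX_b,W_i)>\eta$. Since every $X_b$ lies in $\mathcal Z$, the average of $k_i+\dim W_i$ over $i$ is at most $s/5$. Hence $k_i+\dim W_i\leqslant s/2$ for at least $0.6N$ indices.

Fix such an $i$. Column $b$ of the matrix defining $\Delta_{\mathbf X}(P_i)$ is a coordinate projection of $R_iX_b$. This matrix therefore has operator norm at most $\sqrt s\,d^m$, and lies within $\sqrt s\,\eta$ of a matrix of rank at most $s/2$. Multiplying its singular values gives

$$|\Delta_{\mathbf X}(P_i)|\leqslant(s\eta d^m)^{s/2}.\tag{6}$$

Some index satisfies both (5) and (6). Since $d$ is large, this yields

$$\eta\geqslant\frac{d^{-2m-2}}{4s(20C_1ms)^{2m}}\geqslant d^{-2m-3}.$$

This contradicts $\eta=d^{-3m}$, because $m\geqslant4$. Thus $\operatorname{rank}\Pi\leqslant d^{m-3}$.

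*Proof of Eq. (4).* By Wick's formula, $d^m\,\mathbb E[v^{\otimes m}(v^{\otimes m})^\top]$ is a sum of at most $(2m)!$ matrices, one for each pairing. A pairing with $j$ pairs inside each side gives a matrix of operator norm $d^j$ and rank $d^{m-2j}$. Its trace against $\Pi$ is at most

$$d^j\min\{d^{m-3},d^{m-2j}\}\leqslant d^{m-2}.$$

Hence $\mathbb E\|\Pi v^{\otimes m}\|^2\leqslant(2m)!/d^2$. Finally, $|X(v)|\leqslant\|\Pi v^{\otimes m}\|+\|v\|^m/d$ for all $X\in\mathcal Z$, and $\mathbb E\|v\|^{2m}\leqslant(2m)!$. ∎

## B Proof for Arbitrary Splits (Theorem 1)

### B.1 The random instance

Let $v_0$ be the first basis vector of $\mathbb R^d$, and set

$$\mathcal X=\Big\{x:\ \|x\|\leqslant1,\ \langle v_0,x\rangle=\frac1{2s}\Big\},\qquad a=3(4s^2)^m,\qquad\zeta=d^{-2/3}.$$

Draw independently $v_1,\dots,v_s\sim\mathcal N(0,I_d/d)$, a standard Gaussian $G$ in $\mathcal H_d$, and a standard Gaussian $\xi$ in $\ker S$. Let $E\in\mathcal H_d$ be the tensor of $\|x\|^m$, and let $F_t=\sum_{j=1}^t(v_j-v_{j-1})^{\otimes m}$. The terms are given by

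$$\Theta=S^\dagger(aF_s+E+\zeta G)+\frac\zeta\eta\,\xi,\tag{7}$$

so that $K=S\Theta=aF_s+E+\zeta G$.

Let $\|G\|_{\rm inj}$ be the maximum of $|\langle G,x_1\otimes\dots\otimes x_m\rangle|$ over unit vectors. Let $\mathcal G$ be the intersection of the following three events. Since $d$ is large, each has probability at least $0.99$ by Markov's inequality.

- The Gram matrix of $v_0,\dots,v_s$ is within $1/2$ of the identity in operator norm. Indeed, its expected squared Frobenius distance to the identity is at most $2(s+1)^2/d$.
- $\zeta\|G\|_{\rm inj}\leqslant1/m$. Indeed, taking a $1/(2m)$-net of the sphere in each factor gives $\mathbb E\|G\|_{\rm inj}=O(\sqrt{dm\log m})$.
- $\|\Theta\|\leqslant100\,d^{5m}$. Indeed, $\|S^\dagger\|_{\rm op}\leqslant d$ and $\dim\ker S\leqslant Nr^m$ give $\mathbb E\|\Theta\|\leqslant d^{5m}$.

The distribution in Theorem 1 is the law of $\Theta$ conditioned on $\mathcal G$.

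### B.2 Properties on the event $\mathcal G$

**Assumptions.** The polynomial $F_s$ is convex because $m$ is even. The Hessian of $\|x\|^m$ is at least $m\|x\|^{m-2}I$, while that of $\zeta G$ has norm at most $(m-1)\|x\|^{m-2}$. Hence $K$ is convex on $\mathbb R^d$.

On the unit ball, the gradient and Hessian of the $i$-th term have norm at most $m^2d^m\|\Theta_i\|\leqslant d^{7m}$. We take $L=Nd^{7m}$, so that $\log L=O(q^2\log s)$. This proves the first part of the theorem.

**Location of the minimizer.** By the bound on the Gram matrix, there is a point $x^\circ$ with $\langle v_t,x^\circ\rangle=1/(2s)$ for all $t$, and with $\|x^\circ\|^2\leqslant2(s+1)/(2s)^2\leqslant1$. It lies in $\mathcal X$ and satisfies $F_s(x^\circ)=0$, so its objective value is at most $3$.

Since $E+\zeta G\geqslant0$ pointwise, we get $aF_s(x_*)\leqslant3$. Therefore $|\langle v_t-v_{t-1},x_*\rangle|\leqslant1/(4s^2)$ for every $t$, and $\langle v_s,x_*\rangle\geqslant1/(4s)$. As $\|v_s\|\leqslant2$, on $\mathcal G$ we have

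$$\|\hat x-x_*\|\leqslant\frac1{16s}\quad\Longrightarrow\quad\langle v_s,\hat x\rangle\geqslant\frac1{8s}.\tag{8}$$

### B.3 Each direction costs $N/10$ measurements

We now work with the unconditioned law of Eq. (7). We fix the random seed of the algorithm, and project its output onto the unit ball, which can only reduce the error. After discarding redundant measurements and adding others, we may assume that it makes exactly $(s-1)N/10\geqslant Ns/20$ linearly independent measurements. We divide them into $s-1$ consecutive *phases* of length $N/10$.

**Whitening.** Let

$$\omega=(aF_s/\zeta+G,\ \xi)\in\mathcal H_d\times\ker S,\qquad\theta_t=(aF_t/\zeta,\ 0).$$

Given $v=(v_1,\dots,v_s)$, we have $\omega\sim\mathcal N(\theta_s,I)$.

Any $\lambda\in\mathcal H_r^N$ can be written uniquely as $\lambda=S^\top X+\lambda'$, with $X\in\mathcal H_d$ and $\lambda'\in\ker S$. The map $\Phi(\lambda)=(X,\lambda'/\eta)$ is a linear isomorphism, and Eq. (7) gives

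$$\langle\lambda,\Theta\rangle=\langle X,E\rangle+\zeta\,\langle\Phi(\lambda),\omega\rangle.$$

A measurement is such a $\lambda$ with a single non-zero block. Let $e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of the images under $\Phi$ of the successive measurements. The answers are equivalent to the numbers $o_j=\langle e_j,\omega\rangle$. Each $e_j$ is determined by the earlier answers and is orthogonal to the earlier vectors. Hence, given $v$ and the earlier answers,

$$o_j\sim\mathcal N(\langle e_j,\theta_s\rangle,1).$$

Let $\mathbb P$ be the joint law of $(v,o)$.

**A slower process.** Let $\mathbb Q$ be defined in the same way, except that the answers in phase $t$ have conditional mean $\langle e_j,\theta_t\rangle$. Under $\mathbb Q$, the first $t$ phases are independent of $(v_{t+1},\dots,v_s)$. In particular, $\hat x$ is independent of $v_s$, and

$$\mathbb Q\Big(\langle v_s,\hat x\rangle\geqslant\frac1{8s}\Big)\leqslant\frac{64s^2}d\leqslant0.01.\tag{9}$$

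**Comparison of the two processes.** The chain rule gives

$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)=\frac12\sum_{t=1}^{s-1}\ \mathbb E_{\mathbb Q}\sum_{j\in\text{phase }t}\langle e_j,\theta_s-\theta_t\rangle^2.$$

Fix $t$. Let $W_i\subset\mathcal H_r$ be the span of the measurements made on term $i$ *before* phase $t$. Then $\sum_i\dim W_i\leqslant Ns/10$. Under $\mathbb Q$, the family $W$ is independent of $(v_t,\dots,v_s)$.

The inner sum equals $\langle e,\theta_s-\theta_t\rangle^2$ for some unit vector $e$ in the span of the $e_j$ of phase $t$. Write $e=\Phi(\lambda)=(X,\lambda'/\eta)$. Then $\|X\|\leqslant1$ and $\|\lambda'\|\leqslant\eta$, and $\lambda$ is a combination of measurements from phases $1,\dots,t$.

At least $0.9N$ terms are not touched in phase $t$. For each such $i$ we have $\lambda_i\in W_i$, and so

$$\operatorname{dist}(R_iX,W_i)\leqslant\|R_iX-\lambda_i\|=\|\lambda_i'\|\leqslant\eta.$$

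Thus $X\in\mathcal Z(W)$, whatever the algorithm does in phase $t$. By the Cauchy–Schwarz inequality, the inner sum is at most

$$\frac{a^2}{\zeta^2}\ s\sum_{l=t+1}^s\ \sup_{X\in\mathcal Z(W)}X(v_l-v_{l-1})^2.$$

Under $\mathbb Q$, each $v_l-v_{l-1}$ in this sum has law $\mathcal N(0,2I_d/d)$ and is independent of $W$. Applying Eq. (4) conditionally on $W$, we get

$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)\leqslant\frac{s^3a^2}{2\zeta^2}\cdot2^m\cdot\frac{4(2m)!}{d^2}=2^{m+1}s^3a^2(2m)!\ d^{-2/3}\leqslant10^{-4},$$

since $d$ is large.

**End of the proof.** By Pinsker's inequality and Eq. (9), $\mathbb P\big(\langle v_s,\hat x\rangle\geqslant1/(8s)\big)\leqslant0.02$. By Eq. (8), the probability of success conditioned on $\mathcal G$ is at most $0.02/0.97<1/10$. Averaging over the seed proves Theorem 1. ∎

### B.4 Disjoint blocks of coordinates

Add variables $w_1,\dots,w_N\in\mathbb R^r$. Set $\tilde x=(x,w)$ and $u_i=P_ix+\gamma w_i$, with $\gamma=d^{-10m}$. Consider the minimization of

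$$\sum_i\varphi_i(u_i)+\|\tilde x\|^m+\tfrac12\|\tilde x\|^2\qquad\text{subject to}\qquad\|\tilde x\|\leqslant1,\quad\langle v_0,x\rangle=\frac1{2s}.$$

In the coordinates $(x,u)$, this has the form announced in Section 5.

On $\mathcal G$, the homogeneous polynomial $H(\tilde x)=\sum_i\varphi_i(u_i)-K(x)$ has tensor norm at most $m\gamma(d+1)^{m-1}\sum_i\|\Theta_i\|\leqslant1/m$. As in Appendix B.2, $H+\|\tilde x\|^m$ is therefore convex and non-negative. The objective is thus convex and at least $aF_s(x)$. Its value at $\tilde x=(x^\circ,0)$ is at most $2+1/m+1/2\leqslant3$.

Hence Eq. (8) holds for the $x$-part of the minimizer. The oracle is unchanged, so Appendix B.3 applies as written. ∎

## C Proof for Individual Splits (Theorem 2)

Consider one epoch, with grids centered at $(x^0,y^0)$. Let $\tilde x$ and $\tilde y$ be obtained by rounding each coordinate of $x$ and $y$ to one of its two neighboring grid points, independently and without bias. Then

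$$\hat K(x,y)=\mathbb EK(\tilde x,\tilde y).$$

**Convexity.** Fix $y$. The function $x\mapsto\mathbb EK(x,\tilde y)$ is convex, and by Eq. (3) it has the form $\sum_k\psi_k(x_k)$. Each $\psi_k$ is therefore convex and $\ell$-Lipschitz-continuous. We have $\hat K(x,y)=\sum_k\hat\psi_k(x_k)$, where $\hat\psi_k$ is the piecewise linear interpolant of $\psi_k$, which is convex. Concavity in $y$ follows in the same way. In particular, $\hat J=\hat K+M$ has a saddle-point $(\hat x,\hat y)$.

**Accuracy of the interpolant.** Let $c=x_k^0$. We claim that, for all $u\in[-1,1]$,

$$\hat\psi_k\Big(\frac{c+2u}3\Big)\leqslant\frac13\psi_k(c)+\frac23\psi_k(u)+\ell h.\tag{10}$$

If $|u-c|<h$, the point $(c+2u)/3$ lies in a cell of length at most $h$. There $\hat\psi_k\leqslant\psi_k+\ell h$, and the claim follows from the convexity of $\psi_k$.

Otherwise, there is a grid point $u'$ between $(c+2u)/3$ and $u$. The convex function $\hat\psi_k$ agrees with $\psi_k$ at $c$ and $u'$, so between these points it lies below the chord of $\psi_k$ joining them. That chord lies below the chord joining $c$ and $u$, which proves Eq. (10).

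**Contraction of the gap.** Take $y=\hat y$ and sum Eq. (10) over $k$. By concavity, $\mathbb EK(\cdot,\tilde y)\leqslant K(\cdot,\hat y)$. Using also the convexity of $M$ in $x$, we get, for all $x\in\mathcal X$,

$$\hat J(\hat x,\hat y)\leqslant\hat J\Big(\frac{x^0+2x}3,\hat y\Big)\leqslant\frac13J(x^0,\hat y)+\frac23J(x,\hat y)+d\ell h.$$

Symmetrically, for all $y\in\mathcal Y$,

$$\hat J(\hat x,\hat y)\geqslant\frac13J(\hat x,y^0)+\frac23J(\hat x,y)-n\ell h.$$

Since $J(x^0,\hat y)-J(\hat x,y^0)\leqslant\operatorname{gap}(x^0,y^0)$, combining the two inequalities and optimizing over $x$ and $y$ gives

$$\operatorname{gap}(\hat x,\hat y)\leqslant\frac12\operatorname{gap}(x^0,y^0)+\frac32(n+d)\ell h.$$

Applying this over $T$ epochs proves Theorem 2. ∎
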